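\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[A maximum principle for iterated MFG]{A maximum principle for cluster formation in iterated mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber, Matter, Morales and North iterate a one-dimensional mean field game with a short horizon, in which players attract one another through an even kernel $\varphi$ of range $r$. For finitely many players, their main theorem says that clusters more than $r$ apart are asymptotically stable, necessarily up to translations of the clusters. We give a short proof that uses no linearization and consists of reading the equilibrium condition at an extreme player. It provides an explicit neighborhood of stability, the exact limit, and a geometric rate when $\varphi''(0)>0$. Under the same assumptions, which include $\varphi'>0$ on $(0,r)$, a separate convexity argument shows that the iterates of any distribution with finite first moment converge to clusters at least $r$ apart.
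\end{abstract}

\keywords{mean field games, clustering, maximum principle}

\maketitle

\section{Introduction}

In a mean field game, each member of a large population optimizes against the distribution of all the others \cite{LL07}. When the cost rewards proximity, a single short game moves the players only a little. Graber, Matter, Morales and North \cite{GMMN23} asked what happens when such a game is repeated. In their model, a player at $x\in\R$ who anticipates the final distribution $m$ chooses a destination $y$ to minimize
\begin{equation}\label{eq:cost}
J_t(x,y,m)=\frac{|x-y|^2}{2t}+G(y,m),\qquad G(y,m)=\int\varphi(y-z)\dd m(z).
\end{equation}
Here $\varphi$ is an even potential well supported in $[-r,r]$. The measure $m$ is an \emph{equilibrium} for the initial distribution $m_0$ if the optimal moves carry $m_0$ to $m$. For small $t$ there is exactly one equilibrium $E(m_0)$, and repeated play is the dynamical system
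\begin{equation}\label{eq:system}
m_{k+1}=E(m_k),\qquad k=0,1,2,\ldots
\end{equation}
For $n$ players of equal mass, $E$ is represented by a map $\tilde E:\R^n\to\R^n$.

The main theorem of \cite{GMMN23} (Theorem 3.13 there) states that a fixed point of $\tilde E$ whose clusters are more than $r$ apart is asymptotically stable. This has to be understood up to translations of the clusters, which are disregarded in the proof of \cite[Corollary 3.11]{GMMN23}. Indeed, a small shift of one cluster produces another fixed point, so nearby orbits cannot all return to the original one. The proof in \cite{GMMN23}, the only one we know of, differentiates $\tilde E$ implicitly, studies the spectrum of the Jacobian, factors out translations and applies the theorem on linearized stability. It then splits the game into subgames with rescaled horizons, one for each cluster.

None of these steps is needed. Under Assumption \ref{ass} below, we do the following.
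\begin{enumerate}
\item We reprove the description of the fixed points (Proposition \ref{prop:fixed}) and the main theorem (Theorem \ref{thm:main}). Stability follows by looking at the player farthest from its rest position. Convergence follows by looking at the two outermost players of a cluster. The condition $\varphi''(0)>0$, on which the linearization depends, is needed only for the geometric rate.
\item We show that \eqref{eq:system} converges to a clustered distribution for every $m_0$ with finite first moment (Theorem \ref{thm:global}). This is the behavior described in the abstract of \cite{GMMN23}, whose stability theorems are local and concern finitely many players. This part is not used in (1).
\end{enumerate}

The tools come from the study of bounded confidence opinion dynamics. The equilibrium condition is an implicit Euler step for such a model, namely $\dot x_j=-\frac1n\sum_i\varphi'(x_j-x_i)$. For related models in continuous time or with explicit steps, convergence to clusters is proved in \cite{BHT10,CFT12,JM14}, and Lyapunov stability in \cite{TR15}. Shrinking convex hulls and diameters are classical in that setting; see \cite{Kra00} and \cite[Section 2]{MT14}. We take the use of convex test functions from \cite{GGL12}; see also \cite{HO16}. The point specific to the game is that the forces are evaluated at the unknown destinations, so groups that start a round out of range might still interact during it. Lemma \ref{lem:max} excludes this.

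After fixing notation, we derive the equilibrium condition in Section \ref{sec:solutions}. Section \ref{sec:asymptotic} contains the proofs of (1) and (2), and Section \ref{sec:conclusion} mentions two questions that they leave open.

\subsection{Notation and assumptions}

On $\R^n$ we use the norm $\|\bx\|=\max_j|x_j|$, and we write $\mu_\bx=\frac1n\sum_j\delta_{x_j}$. The push-forward of $m$ by $T$ is $T\sharp m$, and $s_+=\max(s,0)$. The space $\cP_1(\R)$ of probability measures with finite first moment carries the metric
\[
W_1(\mu,\nu)=\sup\Big\{\int f\dd(\mu-\nu): f\text{ is $1$-Lipschitz}\Big\}.
\]
This space is complete, and a subset is relatively compact if $\int_{|x|\ge R}|x|\dd m\to0$ uniformly over it as $R\to\infty$ (Prokhorov's theorem and \cite[Theorems 6.9 and 6.18]{Vil09}).

\begin{assumption}\label{ass}
The function $\varphi\in C^2(\R)$ is even, $\varphi'>0$ on $(0,r)$, and $\varphi=0$ on $[r,\infty)$. The horizon $t>0$ satisfies $t(\lambda+L)<1$, where $\lambda=\max(-\varphi'')$ and $L=\max|\varphi''|$.
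\end{assumption}

This assumption is in force throughout. It allows the full range of horizons in \cite[Theorem 2.1]{GMMN23}, because $\lambda$ and $L$ are the smallest possible values of the constants $\lambda_1(G)$ and $L_1$ used there. The condition $\varphi'>0$ is the sense in which ``increasing'' is used in the proof of \cite[Theorem 3.3]{GMMN23}; see also Remark \ref{rem:hyp}.

Note that $\varphi'$ is odd and nonnegative on $[0,\infty)$. Since $\varphi'(s)=-\int_s^r\varphi''$ and $\lambda\le L$, we also have
\begin{equation}\label{eq:edge}
|\varphi'(s)|\le\lambda\,(r-|s|)_+\quad\text{for all }s\in\R,\qquad\text{and}\qquad 2t\lambda<1.
\end{equation}

\section{Characterization of solutions}\label{sec:solutions}

This section only defines the maps $E$ and $\tilde E$. The contraction argument is that of \cite[Section 2]{GMMN23}, included for completeness.

\subsection{Well-posedness}

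For $m\in\cP_1(\R)$ put $T_m(y)=y+t\int\varphi'(y-z)\dd m(z)$.

\begin{proposition}\label{prop:wp}
Each $m_0\in\cP_1(\R)$ has a unique equilibrium $E(m_0)\in\cP_1(\R)$, and $m=E(m_0)$ if and only if $m_0=T_m\sharp m$.
\end{proposition}

\begin{proof}
We have $T_m'\ge1-t\lambda>0$ and $\partial_yJ_t=(T_m(y)-x)/t$. So $T_m$ has a Lipschitz inverse, and the unique optimal move from $x$ is $T_m^{-1}(x)$. If $T_m(y)=T_{\tilde m}(\tilde y)$, then
\[
(1-t\lambda)|y-\tilde y|\le|T_m(y)-T_m(\tilde y)|=|T_{\tilde m}(\tilde y)-T_m(\tilde y)|\le tL\,W_1(m,\tilde m).
\]
Hence $m\mapsto T_m^{-1}\sharp m_0$, whose fixed points are the equilibria, is a contraction of $\cP_1(\R)$ with constant $tL/(1-t\lambda)<1$.
\end{proof}

\subsection{Finitely many players}

Given $\bx\in\R^n$, let $m=E(\mu_\bx)$, and let $\by=\tilde E(\bx)$ be the vector of optimal moves $y_j=T_m^{-1}(x_j)$. Then $m=\mu_\by$, so
\begin{equation}\label{eq:main}
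x_j=y_j+\frac tn\sum_{i=1}^n\varphi'(y_j-y_i),\qquad j=1,\dots,n.
\end{equation}
Conversely, any solution $\by$ of \eqref{eq:main} satisfies $\mu_\by=E(\mu_\bx)$ by Proposition \ref{prop:wp}, and therefore equals $\tilde E(\bx)$.

\section{Asymptotic behavior of the iterates}\label{sec:asymptotic}

\subsection{Fixed points}

\begin{proposition}\label{prop:fixed}
A vector $\bx$ is fixed by $\tilde E$ if and only if any two of its coordinates are equal or at least $r$ apart.
\end{proposition}

\begin{proof}
By \eqref{eq:main}, $\bx$ is fixed exactly when $\sum_i\varphi'(x_j-x_i)=0$ for all $j$. Call $i$ and $j$ neighbors if $0<|x_i-x_j|<r$. Only neighbors of $j$ contribute to the $j$th sum, so $\bx$ is fixed if there are no neighbors. Otherwise, let $j$ be rightmost among the players that have a neighbor. All neighbors of $j$ lie to its left, so the $j$th sum is positive.
\end{proof}

\begin{definition}
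The \emph{clusters} of a fixed point $\bx^*$ are the maximal sets of indices on which $x_j^*$ is constant. As in \cite{GMMN23}, $\bx^*$ is \emph{sufficiently spread out} if its unequal coordinates are more than $r$ apart. In that case every small enough $\delta>0$ satisfies
\begin{equation}\label{eq:delta}
2\delta<r,\qquad\text{and}\qquad |x_i^*-x_j^*|\ge r+2\delta\quad\text{whenever }x_i^*\ne x_j^*.
\end{equation}
\end{definition}

\subsection{Stability}

The following maximum principle keeps the clusters apart.

\begin{lemma}\label{lem:max}
Let $\bx^*$ and $\delta>0$ satisfy \eqref{eq:delta}. If $\|\bx-\bx^*\|\le\delta$, then $\|\tilde E(\bx)-\bx^*\|\le\delta$.
\end{lemma}

\begin{proof}
Let $\by=\tilde E(\bx)$, and suppose that $\|\by-\bx^*\|=\delta+\varepsilon$ with $\varepsilon>0$. Reflecting the line if necessary, choose $j$ with $y_j-x_j^*=\delta+\varepsilon$. If $i$ is in the cluster of $j$, then $y_i\le y_j$, so $\varphi'(y_j-y_i)\ge0$. If it is not, then $|y_j-y_i|\ge r-2\varepsilon$, so $\varphi'(y_j-y_i)\ge-2\lambda\varepsilon$ by \eqref{eq:edge}. Now \eqref{eq:main} gives the contradiction
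\[
\delta\ \ge\ x_j-x_j^*\ \ge\ \delta+\varepsilon-2t\lambda\varepsilon\ >\ \delta.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Every sufficiently spread out fixed point $\bx^*$ of $\tilde E$ is asymptotically stable up to translations of its clusters. More precisely, let $\delta>0$ satisfy \eqref{eq:delta}, let $\|\bx^0-\bx^*\|\le\delta$, and let $\bx^{k+1}=\tilde E(\bx^k)$. Then:
\begin{enumerate}
\item $\|\bx^k-\bx^*\|\le\delta$ for all $k$;
\item for each cluster $C$ and each $j\in C$, the position $x_j^k$ converges to $\bar x_C:=\frac1{|C|}\sum_{i\in C}x_i^0$;
\item if $\varphi''(0)>0$, then $\kappa:=\inf_{0<s\le2\delta}\varphi'(s)/s$ is positive and
\[
|x_j^k-\bar x_C|\le2\delta\Big(1+\frac{t\kappa|C|}{n}\Big)^{-k}\qquad\text{for } j\in C.
\]
\end{enumerate}
In particular, $\bx^k\to\bx^*$ if and only if $\bx^0$ and $\bx^*$ have the same mean on each cluster.
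\end{theorem}

\begin{proof}
\textbf{Step 1:} Part (1) follows from Lemma \ref{lem:max} by induction. By \eqref{eq:delta}, players in different clusters therefore stay at least $r$ apart. So for $j$ in a cluster $C$, only the indices $i\in C$ contribute to \eqref{eq:main}. Summing over $j\in C$ and using that $\varphi'$ is odd, we see that the mean of $\bx^k$ on $C$ is always $\bar x_C$. Consequently
\[
|x_j^k-\bar x_C|\le d_k:=\max_{i\in C}x_i^k-\min_{i\in C}x_i^k\le2\delta\qquad\text{for } j\in C.
\]

\textbf{Step 2:} Write $\by=\bx^{k+1}$, and choose $p,q\in C$ with $y_p$ largest and $y_q$ smallest. Subtracting their equations \eqref{eq:main} gives
\begin{equation}\label{eq:diam}
d_k\ \ge\ x_p^k-x_q^k\ =\ d_{k+1}+\frac tn\sum_{i\in C}\big[\varphi'(y_p-y_i)+\varphi'(y_i-y_q)\big].
\end{equation}
Every argument of $\varphi'$ here lies in $[0,2\delta]$, so every term is nonnegative. Keeping only $i=q$, we get $d_k-d_{k+1}\ge\frac tn\varphi'(d_{k+1})\ge0$. Thus $d_k$ decreases to some $d\in[0,r)$ with $\varphi'(d)=0$. This forces $d=0$ and proves (2).

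If $\varphi''(0)>0$, then $\varphi'(s)/s$ extends to a positive continuous function on $[0,2\delta]$, so $\kappa>0$. Each bracket in \eqref{eq:diam} is at least $\kappa(y_p-y_q)=\kappa d_{k+1}$. Hence $d_k\ge(1+t\kappa|C|/n)\,d_{k+1}$, which proves (3).
\end{proof}

Since $\delta$ can be arbitrarily small, part (1) is Lyapunov stability. As $\delta\to0$, the factor in (3) tends to $(1+t\varphi''(0)|C|/n)^{-1}$. For $|C|\ge2$ this is the nontrivial eigenvalue of the corresponding block of $D\tilde E(\bx^*)$, so we also recover the rate given by linearization.

\begin{remark}\label{rem:hyp}
Proposition \ref{prop:fixed} needs $\varphi'>0$ on all of $(0,r)$, since two players at distance $s$ form a fixed point whenever $\varphi'(s)=0$. The proofs of Lemma \ref{lem:max} and Theorem \ref{thm:main} use only $\varphi'\ge0$ on $(0,r)$ and $\varphi'>0$ on $(0,2\delta]$. For small $\delta$ they therefore also apply when $\varphi$ is merely nondecreasing on $(0,r)$ and $\varphi''(0)>0$. (The spectral computation in \cite{GMMN23} takes $\varphi''(0)=1$.)
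\end{remark}

\begin{remark}
Gaps equal to $r$ cannot be allowed. For $n=2$ the point $(0,r)$ is fixed, but two players starting at $(0,s)$ with $0<s<r$ both converge to $s/2$. To see this, apply Theorem \ref{thm:main} with $\bx^*=(s/2,s/2)$ and $\delta=s/2$.
\end{remark}

\subsection{Arbitrary initial distributions}

Call a measure \emph{clustered} if distinct points of its support are at least $r$ apart. Such a measure is a finite or countable sum of point masses.

\begin{theorem}\label{thm:global}
For every $m_0\in\cP_1(\R)$, the sequence \eqref{eq:system} converges in $W_1$ to a clustered measure. The clustered measures in $\cP_1(\R)$ are exactly the fixed points of $E$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $f$ be convex and Lipschitz, with right derivative $f'$, and write $m=m_{k+1}$. We have $m_k=T_m\sharp m$ and $f(T_m(y))-f(y)\ge f'(y)(T_m(y)-y)$. Integrating against $m$ and symmetrizing in $y$ and $z$ gives
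\begin{equation}\label{eq:convex}
\int f\dd m_k-\int f\dd m_{k+1}\ \ge\ \frac t2\iint\big(f'(y)-f'(z)\big)\varphi'(y-z)\dd m_{k+1}(y)\dd m_{k+1}(z).
\end{equation}
The integrand is nonnegative, so $\int f\dd m_k$ is nonincreasing in $k$.

\textbf{Step 2:} The choice $f(x)=(|x|-R)_+$ gives
\[
\sup_k\int_{|x|\ge2R}|x|\dd m_k\le2\int(|x|-R)_+\dd m_0\longrightarrow0\qquad\text{as }R\to\infty,
\]
so $(m_k)$ is relatively compact in $\cP_1(\R)$. By Step 1, for each $a\in\R$ all limit points $\nu$ give the same value to $\int(x-a)_+\dd\nu(x)$. This function of $a$ determines $\nu$, because its right derivative is $-\nu((a,\infty))$. Hence $m_k$ converges to some $m_\infty$.

\textbf{Step 3:} Take $f(x)=\sqrt{1+x^2}$ in \eqref{eq:convex}. The left side tends to zero. The integrand is bounded, continuous and nonnegative, so it vanishes on the support of $m_\infty\otimes m_\infty$. Since it is positive when $0<|y-z|<r$, the measure $m_\infty$ is clustered.

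In particular a fixed point of $E$, being its own limit, is clustered. Conversely, if $m$ is clustered, then $T_m$ is the identity on the support of $m$, and $E(m)=m$ by Proposition \ref{prop:wp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The stability of separated clusters follows from the sign and oddness of $\varphi'$, together with the bound \eqref{eq:edge} at the edge of its support. Two questions are not answered by these arguments.

\subsection{Location of the clusters}
Near a sufficiently spread out fixed point, Theorem \ref{thm:main} gives the limit explicitly. For a general $m_0$, Theorem \ref{thm:global} does not say how many clusters form, or where.

\subsection{Perturbations of small mass}
Theorem \ref{thm:main}, like its counterpart in \cite{GMMN23}, concerns small displacements of a fixed set of players. One could instead insert a small mass anywhere between two clusters. In the model of \cite[Theorem 3]{BHT10}, withstanding such a perturbation requires a wider gap, which depends on the masses of the clusters. It would be useful to know the corresponding threshold for the iterated game.

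\end{document}
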